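\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{corollary}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{remark}[theo]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\mcx}{\mathcal{X}}
\newcommand{\mcn}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tL}{\widetilde{L}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\inpto}{\stackrel{p}{\longrightarrow}}
\newcommand{\inlawto}{\stackrel{\mathcal{D}}{\longrightarrow}}

\begin{document}

\title{Exact Conditions for the Chi-Square Limit\\ of Levene-Type ANOVA in Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
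M\"uller, Schuhmacher and Mateu introduced a Levene-type statistic for data in a metric space and derived a $\chi^2_{k-1}$ limit for a fixed number $k$ of groups of comparable sizes, assuming a second moment. We determine when this approximation is valid, allowing $k$ to grow at any rate. For balanced designs with group size $m\to\infty$ we give a necessary and sufficient condition for every distribution, without moment assumptions. With finite variance the threshold is $k=o(m^2)$, apart from a degenerate class, where the approximation always fails, and an exceptional class, where it can hold up to $k=o(m^4)$. With infinite variance there is an additional tail condition that depends on $k$. For arbitrary group sizes and each moment order between two and four, we characterize the designs for which the approximation holds for all non-degenerate distributions.
\end{abstract}

\section{Introduction}

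Point patterns, trees and images can often be compared by a distance, even when averaging them is expensive or meaningless. Procedures for group comparison that need nothing but pairwise distances are therefore attractive.

\cite{anderson2001} bases a test for location on dissimilarities, and \cite{gijbels2013} test homogeneity of dispersions by mean within-group dissimilarities. \cite{dubey2019} treat both questions with Fr\'echet means and variances. \cite{msm}, referred to as MSM below, propose a Levene-type statistic $\tL$ built from pairwise distances. Their Theorem~2 states that $(k-1)\tL$ converges to $\chi^2_{k-1}$ if all groups have the same non-Dirac distribution with a finite second moment, $k$ is fixed, and the proportions of the groups have positive limits. We refer throughout to the arXiv version of MSM.

For real-valued data, \cite{boos1995} and \cite{akritas2000} study the classical $F$-statistic with many groups. \cite{akritas2004} show that for a weighted version the group sizes must grow suitably fast relative to the number of groups. \cite{romero2025} compare parameters estimated by $U$-statistics across many populations.

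A separate line of research asks for conditions that are also necessary. \cite{ggm1997} show that Student's statistic is asymptotically standard normal exactly for centered laws in the domain of attraction of the normal law. Hotelling's statistic is treated by \cite{wang2026} in fixed dimension and by \cite{li2026} in varying dimension. \cite{leminh2026} finds the boundary of Gaussian inference for possibly degenerate $U$-statistics of exchangeable arrays.

In the present paper we replace the hypotheses of the MSM theorem by necessary and sufficient conditions, with no restriction on $k$. Theorem~\ref{thm:bal} treats all distributions in balanced designs. Theorem~\ref{thm:des} treats all designs under a given moment assumption, including the one made in MSM. To our knowledge neither result has been obtained before. Table~\ref{tab} lists the resulting thresholds. We also find that the MSM theorem needs a non-degeneracy assumption: it fails, for instance, for the uniform distribution on a circle.

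\begin{table}[htb]
\centering
\begin{tabular}{|l|l|l|}
\hline
\textit{designs} & \textit{non-degenerate distributions} & \textit{valid if and only if}\\
\hline
balanced & $\EE r^2<\infty$, $\sigma^2\neq8\gamma^2$ & $k=o(m^2)$\\
balanced & $\EE r^{5/2}<\infty$, $\sigma^2=8\gamma^2$ & $k=o(m^4)$\\
balanced & $\EE r^2=\infty$ & $k=o(m^2)$ and \eqref{eq:L}\\
\hline
all & all with $\EE r^{2p}<\infty$, $1\le p<2$ & $k=O(m^{6(p-1)/(p+2)})$\\
all & all with $\EE r^4<\infty$ & $k=o(m^{3/2})$\\
\hline
\end{tabular}
\caption{\label{tab}Range of the $\chi^2_{k-1}$-approximation. Here $m$ is the smallest group size, $r$ is the distance to a fixed point, and $\sigma^2,\gamma^2$ are defined in Section~\ref{sec:stat}.}
\end{table}

The paper is organized as follows. Section~\ref{sec:stat} recalls the statistic and fixes notation. Section~\ref{sec:limit} contains the results and their proofs, and Section~\ref{sec:concl} a short discussion. Auxiliary results are proved in the appendix.

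\section{The Levene-Type Statistic}\label{sec:stat}

\subsection{Form and Setup}

Let $X_{ij}$, $1\le j\le n_i$, $1\le i\le k$, and $X,X'$ be independent with distribution $P$ on a metric space $(\mcx,d)$. We assume that $d$ is product measurable and that $d(X,X')$ is not almost surely constant. In a separable space this just says that $P$ is not a Dirac distribution. All limits are taken along a sequence of designs with $k\ge2$ and $m=\min_in_i\to\infty$, while $P$ is fixed. We write $n=\sum_in_i$ and assume $m\ge4$.

Define
\[
R_{ij}=\frac1{n_i-1}\sum_{l\ne j}d(X_{ij},X_{il}),\qquad U_i=\frac1{n_i}\sum_jR_{ij},\qquad S_i^2=\frac1{n_i}\sum_j(R_{ij}-U_i)^2 .
\]
Put $\bar U=\sum_in_iU_i/n$, $N^*=\sum_in_i(n_i-1)^2$, $w_i=n_i(n_i-1)^2/N^*$ and $f=1-k/N^*$. The statistic (7) of MSM is
\[
\tL=f\,\frac MV,\qquad M=\frac1{4(k-1)}\sum_in_i(U_i-\bar U)^2,\qquad V=\sum_iw_iS_i^2,
\]
since their $4T_n$ equals $N^*V$. We set $\tL=0$ if $V=0$. We say that the approximation is \emph{valid} if
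\[
\sup_x\bigl|\PP\bigl((k-1)\tL\le x\bigr)-\PP(\chi^2_{k-1}\le x)\bigr|\longrightarrow0 .
\]
By passing to subsequences we may assume in the proofs that $k$ is constant or tends to infinity. Validity then means
\[
W:=\sqrt{(k-1)/2}\;(\tL-1)\inlawto W_\infty,
\]
where $W_\infty$ is a standardized $\chi^2_{k-1}$-variable or a standard normal variable, respectively.

\subsection{Hoeffding Decomposition}

Fix $o\in\mcx$ and set $r(x)=d(x,o)$. We abbreviate $r(X)$ by $r$, and similarly for other functions. The moment condition of MSM is equivalent to $\rho^2:=\EE r^2<\infty$. If it holds, let $g(x)=\EE d(x,X)$, $\theta=\EE g$, $a=g-\theta$, and define $b$ by
\[
d(x,y)=\theta+a(x)+a(y)+b(x,y).
\]
Put $\gamma^2=\EE a^2$, $\beta^2=\EE b^2(X,X')$ and $\sigma^2=\Var\,d(X,X')=2\gamma^2+\beta^2$.

The triangle inequality gives $|d(x,y)-g(x)|\le g(y)$, $0\le\theta\le2g(y)$ and $|g-r|\le\EE r$. Hence
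\begin{equation}\label{eq:tri}
|a|\le g,\quad |b(x,y)|\le2\min\{g(x),g(y)\},\quad \EE g^2\le4\rho^2,\quad |a-r|\le3\EE r,\quad \beta\le4\EE r .
\end{equation}
Bounds of this kind for doubly centered distances appear in \cite{lyons2013}. They are the reason why no fourth moments are needed below.

We call $P$ \emph{degenerate} if $\rho<\infty$ and $\gamma=0$, and \emph{non-degenerate} otherwise. By \eqref{eq:tri} a degenerate $P$ has bounded support. Examples are the uniform distributions on spheres and on two points.

With $a_{ij}=a(X_{ij})$ we use the notation
\[
Z_i=\frac{\sqrt{n_i}}2(U_i-\theta),\quad A_i=\frac1{n_i}\sum_ja_{ij}^2,\quad \xi_i=\frac1{n_i}\sum_{j\ne l}a_{ij}a_{il},\quad \Xi=\frac1{\sqrt k}\sum_i\xi_i,
\]
as well as $\bar A=\frac1n\sum_{i,j}a_{ij}^2$ and $c_m=\frac{(m-2)^2}{m(m-1)}$. Note that
\begin{equation}\label{eq:M}
(k-1)M=\sum_iZ_i^2-\widetilde Z^2,\qquad\text{where }\widetilde Z=\sum_i\sqrt{n_i/n}\,Z_i .
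\end{equation}
The letters $c,C$ denote positive constants that do not depend on the design.

\section{Limit Distribution}\label{sec:limit}

\subsection{Balanced Designs}

Let $\ell(t)=\EE\min\{r^2,t^2\}$. If $\rho=\infty$, then for large $n$ the equation $n\ell(s)=s^2$ has a unique positive solution $s_n$, and $s_n\to\infty$.

\begin{theo}\label{thm:bal}
Let $n_1=\ldots=n_k=m\to\infty$, with $k\ge2$ varying arbitrarily.
\begin{enumerate}
\item[(a)] If $P$ is degenerate, the approximation is not valid.
\item[(b)] If $\rho<\infty$, $\gamma>0$ and $\sigma^2\ne8\gamma^2$, it is valid if and only if $k=o(m^2)$.
\item[(c)] If $\rho<\infty$ and $\sigma^2=8\gamma^2$, it is valid if and only if
\begin{equation}\label{eq:exc}
n\,\EE\min\{a^4/\tau^2,1\}\to0\quad\text{and}\quad\frac{\sqrt k}m\bigl(\eta_m\gamma^2-\EE[a^2;a^2>\tau]\bigr)\to0,
\end{equation}
where $\tau=m^2\sqrt k$ and $\eta_m=\frac{8m^2-17m+6}{(m-1)(3m^2-7m+3)}$. These conditions hold if $k=o(m^2)$. If $\EE r^{5/2}<\infty$, they are equivalent to $k=o(m^4)$.
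\item[(d)] If $\rho=\infty$, it is valid if and only if $k=o(m^2)$ and
\begin{equation}\label{eq:L}
\frac{\ell(\eps s_nk^{-1/4})}{\ell(s_n)}\longrightarrow1\quad\text{for every }\eps\in(0,1).
\end{equation}
\end{enumerate}
\end{theo}

Case (c) occurs, for example, for two points with masses $\pi$ and $1-\pi$ such that $\pi(1-\pi)=3/14$.

\begin{corollary}\label{cor:bal}
\emph{(i)} Fix $k$. Then $(k-1)\tL\inlawto\chi^2_{k-1}$ for all designs with $n_i/n\to\lambda_i>0$ if and only if $P$ is non-degenerate and $t^2\PP(r>t)=o(\ell(t))$ as $t\to\infty$.

\emph{(ii)} If $\PP(r>t)\asymp t^{-2}$, the approximation is valid in balanced designs if and only if $\log k=o(\log m)$.
\end{corollary}

The tail condition in (i) says that $r$ is attracted to a normal law. Part (ii) shows that this is far from sufficient once $k$ grows.

\begin{proof}[Proof of Theorem~\ref{thm:bal}]
(a) Here $\beta=\sigma>0$. By Lemma~\ref{lem:one}, $mZ_i^2$ and $mS_i^2$ have bounded second moments, and their means tend to $\beta^2/2$ and $\beta^2$. If $k\to\infty$, Chebyshev's inequality and \eqref{eq:M} give $\tL\inpto1/2$, so the approximation fails.

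If $k$ is constant, then in the notation of Lemma~\ref{lem:deg},
\[
(k-1)\tL\inlawto\frac{\sum_{i<j}(I_i-I_j)^2}{4\sum_iJ_i}.
\]
The variables $\omega_s^\pm=(\omega_{1s}\pm\omega_{2s})/\sqrt2$ are independent standard normal. With $J^\pm=\sum_s\mu_s^2(\omega_s^\pm)^2>0$ we have $J_1+J_2=J^++J^-$ and $I_1-I_2=2\sum_s\mu_s\omega_s^+\omega_s^-$. Given $(\omega_s^+)$ and the other groups, $I_1-I_2$ is $\mcn(0,4J^+)$-distributed. Writing $J=\sum_{i\ge3}J_i$, we get
\[
\EE\frac{(I_1-I_2)^2}{4\sum_iJ_i}<\EE\frac{(I_1-I_2)^2}{4(J^++J)}=\EE\frac{J^+}{J^++J}\le\EE\frac{J_1+J_2}{\sum_iJ_i}=\frac2k .
\]
The limit thus has mean less than $k-1$ and is not $\chi^2_{k-1}$.

\medskip
(b) Constant $k$ is covered by Lemma~\ref{lem:exp}. For $k\to\infty$ the same lemma gives $V\inpto\gamma^2$ and
\[
\sqrt k(fM-V)=\Xi+\bigl(4\gamma^2-\tfrac12\sigma^2+o_p(1)\bigr)\frac{\sqrt k}m+o_p(1).
\]
Since $\Xi\inlawto\mcn(0,2\gamma^4)$ by Lemma~\ref{lem:clt}, the claim follows.

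\medskip
(c) Both expressions in \eqref{eq:exc} are $O(\sqrt k/m)$. By Lemma~\ref{lem:exp} we may therefore assume $k\to\infty$. Now $\beta^2=6\gamma^2$ and $f=1-\frac1{m(m-1)^2}$. Direct computation shows
\[
h_m:=f-c_m\sim\frac3m,\qquad \frac{6(m-2)}{m(m-1)}-\frac{3f}{m-1}=h_m(1-\eta_m).
\]
Lemma~\ref{lem:one} and \eqref{eq:M} then yield
\[
\sqrt k(fM-V)=\Xi+\sqrt k\,h_m\bigl(\bar A-(1-\eta_m)\gamma^2\bigr)+o_p(1).
\]
Lemma~\ref{lem:pert} applies with $t_i=\sqrt k\,h_m/n$, because $nt_i^2=h_m^2/m\to0$. So validity is equivalent to
\begin{equation}\label{eq:B}
\frac{\sqrt k}m\bigl(\bar A-(1-\eta_m)\gamma^2\bigr)=\sum_{i,j}\frac{a_{ij}^2}\tau-\frac{\sqrt k}m(1-\eta_m)\gamma^2\inpto0 .
\end{equation}
We use the degenerate convergence criterion \citep[Chapter~5]{gk1954}. If $\zeta_1,\ldots,\zeta_n$ are copies of $\zeta=\zeta^{(n)}\inpto0$, independent for each $n$, then $\sum_j\zeta_j-d_n\inpto0$ if and only if $n\PP(|\zeta|>\eps)\to0$ for all $\eps>0$, $n\Var(\zeta1\{|\zeta|\le1\})\to0$ and $n\EE[\zeta;|\zeta|\le1]-d_n\to0$. For $\zeta=a^2/\tau$ we have $n(\EE\zeta)^2=\gamma^4/m^3\to0$, so these conditions reduce to \eqref{eq:exc}.

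If $\EE r^{5/2}<\infty$, the Marcinkiewicz--Zygmund law gives $\bar A-\gamma^2=o_p(n^{-1/5})$. With $x=\sqrt k/m^2$, the left side of \eqref{eq:B} is then $(\frac83\gamma^2+o(1))x+o_p(x^{3/5})$. It tends to zero if and only if $x\to0$.

\medskip
(d) We compare $P$ with distributions $Q$ that have a finite second moment. In this part $a,\beta,\gamma,\rho$ and the derived quantities refer to $Q$, while $\ell$, $s_n$ and $\PP(r>t)$ refer to $P$.

\emph{Step 1: an expansion.} Suppose $Q\to P$ in total variation. Then $\rho\to\infty$, and $\EE_Qr\le u+\rho\,Q(r>u)^{1/2}$ for every $u>0$ shows $\EE_Qr=o(\rho)$. By \eqref{eq:tri},
\begin{equation}\label{eq:Q}
\sup|a-r|=o(\rho),\qquad\gamma\sim\rho,\qquad\beta=o(\rho).
\end{equation}
Let $M_0$, $V_0$, $Y$ and $\kappa$ be the quantities of Lemma~\ref{lem:perm}, formed from the $a_{ij}$, and let $\bar a$ be their overall mean. Then
\begin{equation}\label{eq:M0}
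(k-1)M_0=\sum_i(A_i+\xi_i)-n\bar a^2,\qquad (n-1)V_0=n(\bar A-\bar a^2).
\end{equation}
For a sample from $Q$, Lemma~\ref{lem:one} gives $\EE(\widetilde Z-\sqrt n\bar a)^2=\beta^2/(2m-2)$, and hence $\EE|\widetilde Z^2-n\bar a^2|\le C\rho^2/\sqrt m$. Comparing \eqref{eq:M} with \eqref{eq:M0} and averaging the independent remainders of that lemma, we obtain with an absolute constant $C$
\begin{equation}\label{eq:red}
\EE|M-M_0|+\EE|V-c_mV_0|\le C\Bigl(\frac{\beta^2}m+\frac{\rho^2}{\sqrt n}\Bigr),\qquad\EE|V_0-\bar A|+\EE\bar a^2\le\frac{C\rho^2}n .
\end{equation}
Suppose that $\sum_{i,j}r^2(X_{ij})/(n\rho^2)$ is bounded away from zero in probability. By \eqref{eq:Q} and \eqref{eq:red} so is $V_0/\rho^2$. Consequently $M/V_0-M_0/V_0$ and $V/V_0-c_m$ are $o_p(1/m)+O_p(n^{-1/2})$. As $Y$ is tight by Lemma~\ref{lem:perm} and $f-c_m\sim3/m$, it follows that
\begin{equation}\label{eq:WY}
W=Y+(3+o_p(1))\frac{\sqrt{(k-1)/2}}m+o_p(1).
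\end{equation}

\emph{Step 2: validity implies $k=o(m^2)$ and}
\begin{equation}\label{eq:max}
n\PP(r>\eps s_n)\to0\quad\text{for every }\eps>0 .
\end{equation}
Order the observations by $r$, breaking ties by independent uniform labels. Condition on the largest observation $X^*$ and its label, and put $r_*=r(X^*)$. The position of $X^*$ is uniform. The other observations are independent with law $P^*$, the law of $X$ conditioned to be smaller in this order. This last event has a probability distributed as the maximum of $n$ uniform variables. Hence
\[
Q=(1-1/n)P^*+(1/n)\delta_{X^*}
\]
converges to $P$ in total variation, in probability.

A sample of size $n$ from this mixture uses the second component exactly once with probability $(1-1/n)^{n-1}\ge1/e$. The conditional law of our sample is therefore at most $e\,Q^{\otimes n}$, and \eqref{eq:red} holds for conditional expectations with $C$ replaced by $eC$. The conditional law is also exchangeable, so Lemma~\ref{lem:perm} applies.

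Conditionally, $\sum r^2(X_{ij})$ has mean $n\rho^2$ and variance at most $r_*^2n\rho^2$, and it is at least $r_*^2$. For $\delta\in(0,1)$ it can fall below $\delta n\rho^2$ only if $r_*^2<\delta n\rho^2$. In that case Chebyshev's inequality bounds the probability by $\delta/(1-\delta)^2$. Thus \eqref{eq:WY} holds.

Assume $W\inlawto W_\infty$. By \eqref{eq:WY} the sequence $3\sqrt{(k-1)/2}/m$ is bounded. Along any subsequence on which it has a limit $\delta$, we have $Y\inlawto W_\infty-\delta$. Fatou's lemma and Lemma~\ref{lem:perm} give
\[
1+\delta^2\le\liminf\EE Y^2=1-\limsup\EE\kappa .
\]
Hence $k=o(m^2)$ and $\kappa\inpto0$. Now $(a(X^*)-\bar a)^2\le\sqrt\kappa\,nV_0=o_p(n\rho^2)$. By \eqref{eq:Q} and \eqref{eq:red} this implies $r_*^2=o_p(n\rho^2)$, and so
\[
\frac{\min\{r_*^2,s_n^2\}}{\sum\min\{r^2(X_{ij}),s_n^2\}}\le\frac{r_*^2}{\sum r^2(X_{ij})}\inpto0 .
\]
The denominator on the left has mean $s_n^2$. Therefore $r_*/s_n\inpto0$, which is \eqref{eq:max}.

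\emph{Step 3: conclusion.} Condition \eqref{eq:L} also implies \eqref{eq:max}, because $\ell$ is increasing and
\[
\ell(s_n)-\ell(\eps s_n)\ge3\eps^2s_n^2\,\PP(r>2\eps s_n)\quad\text{for }\eps\le1/2 .
\]
It remains to show that validity is equivalent to \eqref{eq:L}, assuming \eqref{eq:max} and $k=o(m^2)$.

Take $Q=P(\,\cdot\mid r\le s_n)$. By \eqref{eq:max}, $P^{\otimes n}$ and $Q^{\otimes n}$ merge in total variation, so we may sample from $Q$. Moreover $\rho^2\sim\ell(s_n)=s_n^2/n$. The variance of $\sum r^2(X_{ij})/(n\rho^2)$ is at most $C(\eps^2+n\PP(r>\eps s_n))$ for every $\eps>0$, so this sum tends to one. Thus $V_0/\gamma^2\inpto1$, and $W=Y+o_p(1)$ by \eqref{eq:WY}.

Let $u=s_nk^{-1/4}\sim\gamma m^{1/2}k^{1/4}$. For $\eps\in(0,1)$ we have
\[
\tfrac34\EE[r^2;2\eps u<r\le s_n]\le\ell(s_n)-\ell(\eps u)\le\EE[r^2;\eps u<r\le s_n]+s_n^2\PP(r>s_n).
\]
Together with \eqref{eq:Q} and \eqref{eq:max}, this shows that \eqref{eq:L} is equivalent to
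\begin{equation}\label{eq:Lind}
\gamma^{-2}\,\EE_Q\bigl[a^2;|a|>\eps\gamma m^{1/2}k^{1/4}\bigr]\to0\quad\text{for every }\eps>0 .
\end{equation}
If $k$ is constant, \eqref{eq:Lind} follows from \eqref{eq:max}. It is Lindeberg's condition for the group means, and we get $Y\inlawto W_\infty$. If $k\to\infty$, then \eqref{eq:M0} gives $Y=\Xi/(\sqrt2\gamma^2)+o_p(1)$. By Lemma~\ref{lem:clt} this is asymptotically standard normal if and only if \eqref{eq:Lind} holds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bal}]
(i) In view of Theorem~\ref{thm:bal}(a) and Lemma~\ref{lem:exp}, only the case $\EE r^2=\infty$ remains. Validity in balanced designs gives \eqref{eq:max} along $n=km$. For $s_{k(m-1)}<t\le s_{km}$ we have $\ell(t)/t^2\ge1/(km)$ and $\PP(r>t)=o(1/m)$, which proves the tail condition.

Conversely, the tail condition implies \eqref{eq:max}. With $Q$ as in Step~3 and $n_i\asymp n$, the variance bound given there, Lindeberg's theorem and Lemma~\ref{lem:one} show $S_i^2/\gamma^2\inpto1$ and $Z_i/\gamma\inlawto\mcn(0,1)$. Now use \eqref{eq:M}.

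(ii) From $\ell(t)=\int_0^t2x\,\PP(r>x)\,dx$ we get $\ell(s_n)\asymp\log n$ and $\ell(s_n)-\ell(\eps s_nk^{-1/4})\asymp\log(k^{1/4}/\eps)$. So \eqref{eq:L} is equivalent to $\log k=o(\log m)$, which implies $k=o(m^2)$.
\end{proof}

\begin{remark}
Degeneracy can distort the level in either direction. For the uniform distribution on two points and two equal groups, the limit in Lemma~\ref{lem:deg} is $(\omega_1^2-\omega_2^2)^2/(4\omega_1^2+4\omega_2^2)$, which is $\frac14\chi_1^2$ by polar coordinates. For any degenerate $P$ and $k=2$, the limit tends to infinity almost surely as $\lambda_1\to0$. The asymptotic size of the $\chi^2$-test can thus be arbitrarily close to one.
\end{remark}

\subsection{General Designs}

The numerator of $\tL$ gives all groups roughly the same weight, whereas the denominator uses the weights $w_i$. We measure the mismatch by
\[
t_i=\frac{\sqrt k}{n_i}\Bigl(\frac1k-w_i\Bigr),\qquad\Gamma^2=\sum_in_it_i^2,\qquad G(x)=\sum_in_i\bigl(e^{\ii t_ix}-1\bigr),
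\]
and put $\Delta=k^{-1/2}\sum_i1/n_i$. Note that $\sum_in_it_i=0$.

\begin{theo}\label{thm:des}
Let $1\le p\le2$ and consider any sequence of designs with $m\to\infty$. The approximation is valid for every metric space and every non-degenerate $P$ with $\EE r^{2p}<\infty$ if and only if
\begin{equation}\label{eq:D}
\Delta\to0,\qquad\Gamma\to0\qquad\text{and}\qquad\sup_{x\ge1}x^{-p}|G(x)|=O(1).
\end{equation}
These conditions are necessary already for $\mcx=\RR$.
\end{theo}

The third condition holds if $\sum_in_i|t_i|^p=O(1)$, since $|e^{\ii y}-1-\ii y|\le2|y|^p$. In particular it is redundant for $p=2$. The case $p=1$ identifies all designs for which the moment assumption of MSM suffices. They include every design with bounded $k$, whatever the proportions, and more generally every design with $\Delta\to0$ and $\sum_i|w_i-1/k|=O(k^{-1/2})$.

\begin{corollary}\label{cor:des}
Let sequences $k\ge2$ and $m\to\infty$ be given. The approximation is valid for all designs with $k$ groups and smallest group size $m$, and all non-degenerate $P$ with $\EE r^{2p}<\infty$, if and only if
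\[
k=O\bigl(m^{6(p-1)/(p+2)}\bigr)\quad\text{for }1\le p<2,\qquad k=o(m^{3/2})\quad\text{for }p=2 .
\]
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:des}]
For constant $k$, the approximation is valid by Lemma~\ref{lem:exp}, and \eqref{eq:D} holds because $\sum_in_i|t_i|\le2\sqrt k$. So let $k\to\infty$.

\emph{Necessity of $\Delta\to0$ and $\Gamma\to0$.} Let $P$ be the Bernoulli distribution with parameter $\pi=1/10$, and put $v(x)=x(1-x)(1-2x)^2$. Then $\gamma^2=v(\pi)=0.0576$, $\beta^2=0.0324<3\gamma^2$ and $v'(\pi)\ne0$. If $\hat\pi_i$ is the mean of group $i$, then $S_i^2=(\frac{n_i}{n_i-1})^2v(\hat\pi_i)$. Hence $S_i^2-\EE S_i^2$ equals $v'(\pi)(\hat\pi_i-\pi)$ plus a centered remainder with variance $O(n_i^{-2})$. Lemma~\ref{lem:exp} now gives
\[
\sqrt k(fM-V)=H+o_p(1+\Delta+\Gamma),\qquad H=\Xi+v'(\pi)\sum_{i,j}t_i(X_{ij}-\pi)+\mu,
\]
with a deterministic $\mu\ge\beta^2\Delta/2$. The two random terms in $H$ are centered and uncorrelated, so
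\[
\EE H^2=2\gamma^4+o(1)+v'(\pi)^2\pi(1-\pi)\Gamma^2+\mu^2 .
\]
Since the data are bounded, \eqref{eq:four} and the usual fourth moment bound for independent sums give $\EE H^4\le C(\EE H^2)^2$. Thus $H^2/\EE H^2$ is uniformly integrable.

Assume validity. If $\EE H^2\to\infty$ along a subsequence, then $H^2/\EE H^2\inpto0$ along it, which is impossible. So $\EE H^2$ is bounded, $H\inlawto\mcn(0,2\gamma^4)$, and $\EE H^2\to2\gamma^4$. This forces $\Gamma\to0$ and $\Delta\to0$.

\emph{Reduction to a law of large numbers.} From now on assume $\Delta\to0$ and $\Gamma\to0$, and let $P$ be non-degenerate with $\rho<\infty$. By Lemma~\ref{lem:one}, the term $\Lambda$ of Lemma~\ref{lem:exp} differs from $\sum_{i,j}t_ia_{ij}^2$ by at most $C(\sum_i|t_i|+\Gamma)\le C(2\Delta+\Gamma)$ in $L^1$. By Lemmas~\ref{lem:exp} and~\ref{lem:pert}, the approximation is therefore valid for $P$ if and only if
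\begin{equation}\label{eq:lln}
\sum_{i,j}t_ia_{ij}^2\inpto0 .
\end{equation}
Let $\zeta_{ij}$ be independent copies of an integrable $\zeta\ge0$ with characteristic function $\varphi$. Since $|\varphi(st_i)-1|\le|st_i|\,\EE\zeta$ and $\Gamma\to0$, we have, locally uniformly in $s$,
\begin{equation}\label{eq:cf}
\EE\exp\Bigl(\ii s\sum_{i,j}t_i\zeta_{ij}\Bigr)=\exp\bigl(\EE G(s\zeta)+o(1)\bigr).
\end{equation}

\emph{Sufficiency.} We have $|G(x)|\le\Gamma^2x^2/2\to0$, and $|G(x)|\le C(1+|x|^p)$ by \eqref{eq:D}. If $\EE r^{2p}<\infty$, dominated convergence gives $\EE G(sa^2)\to0$ for every $s$. Then \eqref{eq:cf} yields \eqref{eq:lln}.

\emph{Necessity of the third condition.} We claim that $\EE G(\zeta)\to0$ for every $\zeta\ge0$ with $\EE\zeta^p<\infty$. This is clear for bounded $\zeta$. Otherwise let $P$ be the law of $\sqrt\zeta$ on $\RR$, which is non-degenerate. By \eqref{eq:tri}, $a(X)-X$ is bounded, so $a^2(X)-X^2$ is square integrable. Thus $\sum t_i(a_{ij}^2-X_{ij}^2)$ has mean zero and variance $O(\Gamma^2)$.

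Now \eqref{eq:lln} and \eqref{eq:cf} show that $\exp(\EE G(s\zeta))\to1$ uniformly for $s\in[0,1]$. The exponent is continuous in $s$ and vanishes at $s=0$, so the claim follows.

Consider the Banach space of signed measures $\nu$ on $[0,\infty)$ with finite norm $\int(1+x^p)\,d|\nu|$. It is spanned by its probability measures, so the continuous functionals $\nu\mapsto\int G\,d\nu$ are pointwise bounded. By the uniform boundedness principle their norms are bounded. Evaluating at Dirac measures gives $|G(x)|\le C(1+x^p)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:des}]
We have $w_i\le Cn_i^3/\sum_ln_l^3$, and $\sum_in_i^{2p+1}\le(\sum_in_i^3)^{(2p+1)/3}$ for $p\in[1,2]$. Therefore
\[
\sum_in_i|t_i|^p\le k^{p/2}\sum_in_i^{1-p}(k^{-p}+w_i^p)\le k^{1-p/2}m^{1-p}+Ck^{p/2}(km^3)^{(1-p)/3}\le Ck^{(p+2)/6}m^{1-p}.
\]
In particular $\Gamma^2\le Ck^{2/3}/m$, and clearly $\Delta\le\sqrt k/m$. Each of the stated growth conditions implies $k=o(m^{3/2})$, and hence \eqref{eq:D}.

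For necessity let $k\to\infty$, $n_1=\lceil k^{1/3}m\rceil$ and $n_2=\ldots=n_k=m$. Then $w_1\to1/2$ and $n_1|t_1|^p\asymp k^{(p+2)/6}m^{1-p}$. So $\Gamma\to0$ forces $k=o(m^{3/2})$. For $x$ with $|t_1|x$ equal to half a period of the cosine, we then have $x\ge1$ eventually and $|\mathrm{Re}\,G(x)|\ge2n_1$. The third condition in \eqref{eq:D} thus forces $n_1|t_1|^p=O(1)$.
\end{proof}

\subsection{An Unbiased Denominator}

The restrictions on the design come from the denominator of $\tL$. MSM ask whether an unbiased estimator would improve the asymptotics, and our estimates give an answer as a by-product. Let $D_i^2$ be the average of $(d(X_{ij},X_{il})-U_i)^2$ over $j\ne l$, and put
\[
\hat v_i=\frac{n_i\bigl((n_i-1)S_i^2-D_i^2/2\bigr)}{(n_i-2)(n_i-3)},\qquad L^*=\frac M{\frac1k\sum_i\hat v_i}.
\]
Here $4\hat v_i/n_i$ is the classical unbiased estimator of $\Var\,U_i$; see e.g.\ \cite{wang2014}.

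\begin{prop}
If $P$ is non-degenerate and $\rho<\infty$, the $\chi^2_{k-1}$-approximation of $(k-1)L^*$ is valid for every sequence of designs with $m\to\infty$.
\end{prop}

\begin{proof}
Write $d_{jl}$ for the distances in group $i$. By inclusion--exclusion, the average of $(d_{jl}-U_i)(d_{st}-U_i)$ over distinct $j,l,s,t$ is $-4\hat v_i/n_i$. Hence $Z_i^2-\hat v_i$ is $n_i/4$ times the average of $(d_{jl}-\theta)(d_{st}-\theta)$.

Insert the Hoeffding decomposition. The products of two $a$-factors contribute $\frac{n_i}{n_i-1}\xi_i$. The remaining terms are centered, and the counting rule in the proof of Lemma~\ref{lem:one} bounds their variance by $C\rho^4/n_i$. Together with that lemma this gives $\frac1k\sum_i\hat v_i\inpto\gamma^2$, which settles constant $k$. For $k\to\infty$ it also gives $\sqrt k(M-\frac1k\sum_i\hat v_i)=\Xi+o_p(1)$, and Lemma~\ref{lem:clt} applies.
\end{proof}

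\section{Conclusions and Discussion}\label{sec:concl}

We have identified the sources of failure of the $\chi^2$-approximation for $\tL$: degeneracy, heavy tails, a bias of order $1/m$, and the unequal weights in the denominator. The last three become more serious as the number of groups grows. None of them affects the exactness of the permutation test recommended in MSM.

For point patterns with the TT-metric used in MSM, the distance to the empty pattern is a multiple of a power of the number of points. A Poisson process with positive finite total intensity is therefore non-degenerate and has moments of all orders. For such data the approximation is valid in balanced designs with $k=o(m^2)$ and in arbitrary designs with $k=o(m^{3/2})$.

For unbalanced designs we have characterized validity over moment classes, but not for each individual $P$. We have also not treated bounded group sizes or distributions that change with $n$.

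\appendix

\section{Auxiliary Results Used for the Proofs of Theorems~\ref{thm:bal} and~\ref{thm:des}}

We begin with a single group and drop the index $i$.

\begin{lemma}\label{lem:one}
For a group of size $m\ge4$ from any distribution with $\rho<\infty$,
\[
Z^2=A+\xi+\frac{\beta^2}{2(m-1)}+e,\qquad S^2=c_mA+\frac{m-2}{m(m-1)}\beta^2+e',
\]
where $e,e'$ are centered with variances at most $C\rho^4/m$. Moreover $Z-m^{-1/2}\sum_ja_j$ is centered with variance $\beta^2/(2m-2)$. If $\gamma=0$, then $\EE Z^4+\EE S^4\le C\rho^4/m^2$. The constant $C$ is absolute.
\end{lemma}

\begin{proof}
Put $b_{jl}=b(X_j,X_l)$ and $\bar b_j=\frac1{m-1}\sum_{l\ne j}b_{jl}$. Let $\bar a$ and $\bar b$ be the averages of the $a_j$ and the $\bar b_j$. Then
\[
Z=\sqrt m\,(\bar a+\bar b/2),\qquad R_j-U=\tfrac{m-2}{m-1}(a_j-\bar a)+\bar b_j-\bar b,\qquad m\bar a^2=A+\xi .
\]
It follows that
\begin{align*}
Z^2&=A+\xi+m\bar a\bar b+\tfrac m4\bar b^2,\\
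S^2&=c_mA-\bigl(\tfrac{m-2}{m-1}\bigr)^2\tfrac\xi m+2\tfrac{m-2}{m-1}\Bigl(\tfrac1m\sum_ja_j\bar b_j-\bar a\bar b\Bigr)+\tfrac1m\sum_j\bar b_j^2-\bar b^2 .
\end{align*}
The terms $\xi$, $\bar a\bar b$ and $a_j\bar b_j$ are centered. Also $\EE\xi^2\le2\gamma^4$, $\EE\bar b_j^2=\frac{\beta^2}{m-1}$ and $\EE\bar b^2=\frac{2\beta^2}{m(m-1)}$.

Consider a product of four factors of the form $a_j$ or $b_{jl}$, at most two of them of the first kind. Assign each $a_j$ to $j$. Then assign each $b_{jl}$ in turn to $j$ or $l$, so that no index receives more than two factors. This is possible because at most three factors have been assigned before. By \eqref{eq:tri} and independence, the absolute value of the product has mean at most $C\rho^4$. The product itself has mean zero if some index occurs only once. Counting the remaining index patterns gives
\[
\EE(\bar a\bar b)^2\le\frac{C\rho^4}{m^3},\qquad\EE\bar b^4\le\frac{C\rho^4}{m^4},\qquad\EE\Bigl(\frac1m\sum_ja_j\bar b_j\Bigr)^2\le\frac{C\rho^4}m,\qquad\EE\bar b_j^4\le\frac{C\rho^4}{m^2},
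\]
and all claims follow.
\end{proof}

\begin{lemma}\label{lem:exp}
Let $P$ be non-degenerate with $\rho<\infty$. Then $V\inpto\gamma^2$. For constant $k$ the approximation is valid. For $k\to\infty$,
\[
\sqrt k(fM-V)=\Xi+\Lambda+\tfrac12\beta^2\Delta+(3\gamma^2-\beta^2)\Delta'+o_p(1+\Delta),
\]
where $\Lambda=\sum_in_it_i(S_i^2-\EE S_i^2)$ and $\Delta'=\sqrt k\sum_iw_i/n_i$. Furthermore $\Delta'\le\Delta$ and $\sum_i|t_i|\le2\Delta$.
\end{lemma}

\begin{proof}
The law of large numbers in $L^1$ and Lemma~\ref{lem:one} show that $A_i$ and $S_i^2$ tend to $\gamma^2$ in $L^1$, uniformly in $i$. So $V\inpto\gamma^2$. For constant $k$, the vector $(Z_i/\gamma)_i$ is asymptotically standard normal. By \eqref{eq:M}, $(k-1)M/\gamma^2$ is the squared length of its projection onto a hyperplane. These hyperplanes converge along subsequences, and validity follows.

Chebyshev's sum inequality gives $\Delta'\le\Delta$, and hence $\sum_i|t_i|\le\Delta+\Delta'\le2\Delta$. Let $k\to\infty$. We have $M=\frac1k\sum_iZ_i^2+O_p(1/k)$ by \eqref{eq:M}, and $\sqrt k(1-f)\le\Delta/(m-1)^2$. Up to $o_p(1+\Delta)$, the quantity $\sqrt k(fM-V)$ therefore equals
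\[
\Xi+\frac1{\sqrt k}\sum_i(Z_i^2-\xi_i-S_i^2)+\Lambda+\sum_in_it_i(\EE S_i^2-\gamma^2).
\]
By Lemma~\ref{lem:one},
\[
Z_i^2-\xi_i-S_i^2=\frac{(3n_i-4)A_i-(n_i-4)\beta^2/2}{n_i(n_i-1)}+e_i-e_i' .
\]
So the second term is $(3\gamma^2-\beta^2/2+o_p(1))\Delta+O_p(m^{-1/2})$. Since $n_i(\EE S_i^2-\gamma^2)=\beta^2-3\gamma^2+O(1/m)$, the last term is $(\beta^2-3\gamma^2)(\Delta-\Delta')+o(\Delta)$.
\end{proof}

In the next lemma the distribution may vary along the sequence.

\begin{lemma}\label{lem:clt}
Let $k\to\infty$ and let the $a_{ij}$ be i.i.d.\ with mean zero and variance $\gamma^2>0$. If \eqref{eq:Lind} holds, then $\Xi/\gamma^2\inlawto\mcn(0,2)$. In balanced designs the converse is also true.
\end{lemma}

\begin{proof}
Assume $\gamma=1$. Let $(a_{ij},a'_{ij})$ be i.i.d.\ centered pairs, and form $\xi_i'$ and $\Xi'$ from the $a'_{ij}$. By orthogonality,
\begin{equation}\label{eq:cont}
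\|\Xi-\Xi'\|_2\le\sqrt2\,\|a-a'\|_2\,(\|a\|_2+\|a'\|_2).
\end{equation}
In the expansion of $\EE\xi_i'^4$ only the index multiplicities $(2,2,2,2)$, $(4,2,2)$, $(3,3,2)$ and $(4,4)$ contribute. If $\EE a'^2\le1$, then $(\EE a'^3)^2\le\EE a'^4$, and so
\begin{equation}\label{eq:four}
\EE\xi_i'^4\le C(1+\EE a'^4/n_i)^2 .
\end{equation}
Under \eqref{eq:Lind}, choose $\eps\to0$ so slowly that \eqref{eq:Lind} persists. Let $a'$ be the centered version of $a1\{|a|\le\eps m^{1/2}k^{1/4}\}$. Then $\Xi-\Xi'\inpto0$ by \eqref{eq:cont}, and $\Var\,\Xi'\to2$. By \eqref{eq:four},
\[
k^{-2}\sum_i\EE\xi_i'^4\le C(1+\eps^2\sqrt k)^2/k\to0,
\]
so Lyapunov's theorem applies.

For the converse define $\Phi$ by $\Phi(0)=\Phi'(0)=0$ and $\Phi''(x)=\min\{x^2,1\}$, so that $\Phi(x)\asymp\min\{x^4,x^2\}$. For all $x,y$,
\[
\Phi(x+y)-\Phi(x)-\Phi'(x)y=y^2\int_0^1(1-s)\Phi''(x+sy)\,ds\ge c\,\Phi(y),
\]
because $|x+sy|\ge|y|/8$ on at least half of $[0,\frac12]$. Thus $\EE\Phi(\sum_ly_l)\ge c\sum_l\EE\Phi(y_l)$ for square integrable martingale differences $y_l$, an elementary case of Burkholder's inequalities. Apply this to $\xi_1=\frac2m\sum_l\sum_{j<l}a_{1l}a_{1j}$, first in $l$ and then in $j$:
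\[
k\,\EE\Phi\Bigl(\frac{\xi_1}{\sqrt k}\Bigr)\ge c^2k\binom m2\EE\Phi\Bigl(\frac{2a_{11}a_{12}}{m\sqrt k}\Bigr)\ge c_\eps\Bigl(\EE\bigl[a^2;|a|>\eps m^{1/2}k^{1/4}\bigr]\Bigr)^2,
\]
with $c_\eps>0$ depending only on $\eps$. The $\xi_i$ are i.i.d.\ with variance tending to $2$. If $\Xi\inlawto\mcn(0,2)$, Feller's converse to Lindeberg's theorem gives $\EE[\xi_1^2;|\xi_1|>\delta\sqrt k]\to0$ for all $\delta>0$. The left side then tends to zero, and \eqref{eq:Lind} follows.
\end{proof}

\begin{lemma}\label{lem:pert}
Let $P$ be non-degenerate with $\rho<\infty$, and let $k\to\infty$. Let $B=\sum_{i,j}t_ia_{ij}^2+d_n$ with any real numbers $t_i$ and $d_n$ such that $\sum_in_it_i^2\to0$. Then $\Xi+B\inlawto\mcn(0,2\gamma^4)$ if and only if $B\inpto0$.
\end{lemma}

\begin{proof}
Choose $u\to\infty$ with $u^4\sum_in_it_i^2\to0$. By Chebyshev's inequality $B=B'+o_p(1)$, where $B'$ is a function of the variables $a_{ij}1\{|a_{ij}|>u\}$.

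Replace each $a_{ij}$ with $|a_{ij}|>u$ by an independent draw from the law of $a$ given $|a|\le u$, and center the resulting array. This gives i.i.d.\ variables $a'_{ij}$ that are independent of $B'$ and satisfy $\|a-a'\|_2\to0$. By \eqref{eq:cont} and Lemma~\ref{lem:clt}, $\Xi'=\Xi+o_p(1)\inlawto\mcn(0,2\gamma^4)$. The characteristic function of $\Xi'+B'$ factorizes, and the claim follows.
\end{proof}

Moment computations like the following go back to \cite{pitman1938}.

\begin{lemma}\label{lem:perm}
Let $(a_{ij})$ be a balanced array whose $n$ entries are exchangeable, with group means $\bar a_i$ and overall mean $\bar a$. Put
\[
M_0=\frac m{k-1}\sum_i(\bar a_i-\bar a)^2,\qquad V_0=\frac1{n-1}\sum_{i,j}(a_{ij}-\bar a)^2,\qquad\kappa=\frac{\sum_{i,j}(a_{ij}-\bar a)^4}{(n-1)^2V_0^2},
\]
and $Y=\sqrt{(k-1)/2}\,(M_0/V_0-1)$. If $V_0=0$, set $Y=0$ and $\kappa=1$. Then $\EE Y^2=1-\EE\kappa+O(1/m)$, with an absolute constant.
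\end{lemma}

\begin{proof}
Condition on the unordered values, with $V_0>0$. Standardize them to $\alpha_1,\ldots,\alpha_n$ with $\sum\alpha_j=0$ and $\sum\alpha_j^2=1$. Let $T$ be the sum of $\alpha_j\alpha_l$ over ordered pairs $j\ne l$ placed in the same group, so that $M_0/V_0=\frac{n-1}{m(k-1)}(1+T)$.

Two given values share a group with probability $p_1=\frac{m-1}{n-1}=k^{-1}(1+O(1/m))$. Let $p_2$ and $p_3$ be the probabilities that this happens for both of two overlapping pairs and for both of two disjoint pairs. Each of them is $k^{-2}(1+O(1/m))$. Over distinct indices,
\[
\sum\alpha_j^2\alpha_l^2=1-\kappa,\qquad\sum\alpha_j^2\alpha_l\alpha_s=2\kappa-1,\qquad\sum\alpha_j\alpha_l\alpha_s\alpha_t=3-6\kappa .
\]
Hence $\EE T=-p_1$, which gives $\EE Y=0$, and
\[
\Var\,T=2p_1(1-\kappa)+(4p_2-3p_3)(2\kappa-1)-p_1^2=\frac{2(k-1)}{k^2}(1-\kappa)+O(1/n).
\]
Multiplying by $\frac{(n-1)^2}{2m^2(k-1)}$ completes the proof.
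\end{proof}

The last lemma uses the standard spectral argument for degenerate $U$-statistics \citep[Section~5.5.2]{serfling1980}.

\begin{lemma}\label{lem:deg}
Let $P$ be degenerate, $k$ fixed and $n_i/n\to\lambda_i>0$. Let $\mu_s$ be the non-zero eigenvalues of the integral operator with kernel $b$ on $L^2(P)$. With independent standard normal $\omega_{is}$, put $I_i=\sum_s\mu_s(\omega_{is}^2-1)$ and $J_i=\sum_s\mu_s^2\omega_{is}^2$. Then
\[
(k-1)\tL\inlawto\frac{\sum_l\lambda_l^3}{4\sum_i\lambda_i^2J_i}\sum_{i<j}\lambda_i\lambda_j\Bigl(\frac{I_i}{\lambda_i}-\frac{I_j}{\lambda_j}\Bigr)^2 .
\]
\end{lemma}

\begin{proof}
Since $\sum_s\mu_s^2=\beta^2>0$, we have $J_i>0$ almost surely. It suffices to show $(m(U-\theta),mS^2)\inlawto(I_1,J_1)$ for one group of size $m$.

The orthonormal eigenfunctions $\phi_s$ are centered. They are also bounded, as $b$ is essentially bounded by \eqref{eq:tri}. Suppose first that $b$ has finite rank, and let $\hat\omega_s=m^{-1/2}\sum_j\phi_s(X_j)$. In the notation of the proof of Lemma~\ref{lem:one},
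\[
m\bar b=\sum_s\mu_s(\hat\omega_s^2-1)+o_p(1),\qquad\sqrt m\,(\bar b_j-\bar b)=\sum_s\mu_s\hat\omega_s\phi_s(X_j)+o_p(1),
\]
uniformly in $j$. The central limit theorem and the law of large numbers give the claim.

In general, $m\bar b$ is linear in the kernel and $\sqrt m\,S$ is a seminorm of it. For any kernel with vanishing conditional means, both have second moment at most $C\|b\|_2^2$. Truncating the spectral expansion therefore causes an error that is small uniformly in $m$.
\end{proof}

\end{document}
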